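# Sharp Growth Conditions for Testing One Overidentifying Restriction in Linear Systems with Unknown Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tests of whether $p$ linear equations in $p-1$ unrestricted unknowns have a solution, when the coefficients are unknown means estimated from $n$ observations. Under benchmark moment and rank bounds, Bai et al. (2026) establish the validity of a sample-splitting test when $p^3=o(n)$, up to logarithms. We determine how far this condition can be relaxed, on a class of distributions that satisfy those bounds and have an influence function with bounded third moment. Throughout, $p\to\infty$ and $p\log p=o(n)$. With proportional splits, their test controls size on this class if and only if $p^3=o(n)$. No other test can retain root-$n$ power when $p^3/n\to\infty$: every valid test then has trivial power against some alternatives that lie a diverging number of standard errors from the null, even if the covariance matrix of the data is known. The minimax separation rate is $n^{-1/2}+p^{1/2}n^{-2/3}+p^2n^{-3/2}$, up to a factor $\sqrt{\log p}$ in the last term. The test that attains the upper bound is computed from one convex program.

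## 1 Introduction

Let $\{Z_i\}_{i=1}^n$ be i.i.d. $p\times p$ random matrices with distribution $P$, and write $E_P[Z_i]=(A(P),\beta(P))$, where $\beta(P)$ is the last column. We consider the problem of testing

$$H_0: A(P)x=\beta(P)\text{ for some }x\in\mathbb R^{p-1}\qquad\text{versus}\qquad H_1:\text{ no such }x\text{ exists}. \tag{1}$$

When the first $p-1$ equations determine $x$, the null states that the residual $\theta(P)$ of the last equation is zero. Inference on a linear functional in a just-identified linear moment model takes this form. One instance is the normal-equation version of the marginal treatment effect problem in Example 2.3 of Bai et al. (2026).

Bai et al. (2026) propose a sample-splitting test for a family of problems that contains (1), and they allow $p$ to grow. Suppose that the matrix variance of $Z_i$ is of order $p$ and that $\|\beta(P)\|$ is of order $R$. Their growth condition then requires

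$$\kappa_n:=Rp/\sqrt n$$

to vanish faster than $1/\log p$. In their benchmark case $R=\sqrt p$, this is $p^3=o(n)$ up to logarithms. The condition controls a linearization error, so one might expect bias correction to relax it at little cost in power. We show that this is impossible.

Our first result is a lower bound for all tests. We use the class of distributions in Section 2, which imposes the moment and rank conditions of Bai et al. (2026) and keeps the standard error $O(n^{-1/2})$ under both hypotheses. For $1\le R\le\sqrt p$, $p\to\infty$, and $p\log p=o(n)$, no test can uniformly detect values of $|\theta(P)|$ of smaller order than

$$\rho_n:=\frac1{\sqrt n}+\frac{(Rp)^{1/3}}{n^{2/3}}+R\Big(\frac pn\Big)^{3/2}=\frac{1+\kappa_n^{1/3}+\kappa_n\sqrt{p/n}}{\sqrt n}. \tag{2}$$

Our second result is a test that attains (2) on the same class, up to a factor $\sqrt{\log p}$ in the last term. Root-$n$ power is therefore attainable if and only if $\kappa_n=O(1)$. The two extreme values of $R$ give the following rates.

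| | First regime | Second regime | Third regime |
|---|---|---|---|
| $R=\sqrt p$ | $n^{-1/2}$ for $p\le n^{1/3}$ | $p^{1/2}n^{-2/3}$ for $n^{1/3}\le p\le n^{5/9}$ | $p^2n^{-3/2}$ for $p\ge n^{5/9}$ |
| $R=1$ | $n^{-1/2}$ for $p\le n^{1/2}$ | $p^{1/3}n^{-2/3}$ for $n^{1/2}\le p\le n^{5/7}$ | $(p/n)^{3/2}$ for $p\ge n^{5/7}$ |

Our third result concerns the test of Bai et al. (2026) itself. With proportional splits, it controls size on this class if and only if $\kappa_n\to0$, and it then has root-$n$ power. It thus covers the whole range in which any test has root-$n$ power, apart from the boundary $\kappa_n\asymp1$.

Other tests for linear systems with estimated coefficients appear in Cox, Shi, and Shimizu (2025), Goff and Mbakop (2025), and Budanova and Mbakop (2026). The impossibility results in that literature concern alternatives in the closure of the null, which arise from rank deficiency or unbounded solution sets. The systems in our lower bound are uniformly well conditioned.

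The breakdown of plug-in estimators in growing dimension is classical (Portnoy, 1988), and a large literature repairs it by bias correction. Chang, Kuchibhotla, and Rinaldo (2023) and Lin et al. (2024) pass from $p=o(n^{1/2})$ to roughly $p=o(n^{2/3})$. Higher-order corrections are developed by Robins et al. (2008), Koltchinskii and Zhilova (2021), and Chang and Kuchibhotla (2026). The first two of these papers bound the moments of the noise in every direction. Bai et al. (2026) impose a dimension-free bound only on the influence function. We show that under this weaker condition the plug-in threshold binds for every procedure. To our knowledge, the rate (2) is new.

Several of our tools are borrowed. The mixture over sign vectors is due to Ingster (see Ingster and Suslina, 2003). Estimating one part of a quadratic form without bias and bounding the rest follows Bickel and Ritov (1988) and Donoho and Nussbaum (1990). Rubin and van der Laan (2008) and Cao, Tsiatis, and Davidian (2009) choose nuisance estimates that make the estimated influence function small, in order to reduce variance. We use that idea to control bias.

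Section 2 gives the assumptions and two least favorable examples. Section 3 states the lower bound, and Section 4 analyzes the two tests. All proofs are in the Appendix.

## 2 Setup and Examples

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The $j$th coordinate vector is $e_j$. Set $\ell:=p-1$ and $\eta:=\sqrt{p/n}$, and partition

$$Z_i=(A_i,\beta_i)=\begin{pmatrix}B_i&\gamma_i\\ t_i'&\tau_i\end{pmatrix},\qquad B_i\in\mathbb R^{\ell\times\ell}.$$

The symbols $A,\beta,B,\gamma,t,\tau$ denote the corresponding means, and $\Psi_i:=Z_i-E_P[Z_i]$. If $B$ is invertible, define

$$x:=B^{-1}\gamma,\qquad u:=(-t'B^{-1},1)',\qquad \theta(P):=t'x-\tau,\qquad \psi_i:=u'(A_ix-\beta_i)-\theta(P).$$

Then $u'A=0$ and $Ax-\beta=\theta(P)e_p$, and the null holds exactly when $\theta(P)=0$. The variable $\psi_i$ is the influence function of $\theta(P)$. We denote its variance by $\sigma^2(P)$.

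**Assumption 2.1.** The sequences $p=p_n$ and $R=R_n$ satisfy $p\to\infty$, $p\log p=o(n)$, and $1\le R\le\sqrt p$. For a fixed $C_0\ge3$, $\mathbf P_n$ is the set of all $P$ such that:

(a) $\|\Psi_i\|\le C_0p$ almost surely, and $\|E_P[\Psi_i\Psi_i']\|\vee\|E_P[\Psi_i'\Psi_i]\|\le C_0p$;

(b) $B$ is invertible, $\|B^{-1}\|\le C_0$, $\|\beta\|\le C_0R$, and $\|u\|_1\le C_0$;

(c) $E_P[|\psi_i|^3]\le C_0^3$.

We set $\mathbf P_{0,n}:=\{P\in\mathbf P_n:\theta(P)=0\}$.

**Remark 2.1.** The class $\mathbf P_{0,n}$ satisfies Assumptions 4.1–4.3 of Bai et al. (2026), with $a_n=0$, $K_{0,p}=K_{1,p}=C_0p$, $K_{2,p}=C_0R$, $\underline s=1/C_0$, and $K_\xi=C_0$. For the last claim, their projection matrix is $M=uu'/\|u\|^2$, so under the null their influence function is $u\psi_i/\|u\|^2$. Their Assumption 4.5(a) becomes $\kappa_n\log(1+p)\to0$ under proportional splits, and their Remark 4.3 corresponds to $R=\sqrt p$. Their population criterion equals $\|M\beta\|_\infty$, which lies between $|\theta(P)|/C_0$ and $|\theta(P)|$.

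Our class is somewhat smaller than theirs. It bounds $B^{-1}$, $\|u\|_1$, and the noise in $\beta_i$, and it restricts the alternatives as well as the null. These restrictions strengthen our negative results and delimit our positive ones. ∎

Both examples use a family of laws with constant variance. For $|m|\le1/2$, let $\nu_m$ put mass $(\tfrac12+m^2\pm m)/2$ on $\pm1$ and mass $\tfrac12-m^2$ on $0$. It has mean $m$ and variance $1/2$.

**Example 2.1** (A quadratic residual). Fix $1\le k<\ell$ and set $a:=\sqrt{p/k}$. Draw $\zeta_{ij}\sim\nu_{\vartheta_j}$ for $j\le k$ and $\tau_i\sim\nu_\tau$, all independent. Pad $\zeta_i$ and $\vartheta$ with zeros to length $\ell$, and let

$$B_i=I-a\zeta_ie_\ell',\qquad \gamma_i=Re_\ell,\qquad t_i=a\zeta_i.$$

Then $B^{-1}=I+a\vartheta e_\ell'$, so $x=R(e_\ell+a\vartheta)$ and $t'B^{-1}=a\vartheta'+a^2\|\vartheta\|^2e_\ell'$. Hence

$$\theta(P)=Ra^2\|\vartheta\|^2-\tau,\qquad \psi_i=2Ra^2\vartheta'(\zeta_i-\vartheta)-(\tau_i-\tau). \tag{3}$$

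A small $k$ makes the residual strongly curved, but it also makes the standard error grow quickly with $\|\vartheta\|$. The second term of (2) balances these two effects. ∎

**Example 2.2** (A cubic residual). Fix $\mu>0$. Draw scalars $\zeta_i\sim\nu_\vartheta$ and $\tau_i\sim\nu_0$ independently, and let

$$B_i=I-\sqrt p\,\zeta_i\,e_2e_\ell'-\sqrt p\,(\zeta_i-\tfrac32\mu)\,e_1e_2',\qquad\gamma_i=Re_\ell,\qquad t_i=\sqrt p\,\zeta_ie_1.$$

Back-substitution gives $x_\ell=R$, $x_2=R\sqrt p\,\vartheta$, and $x_1=Rp\vartheta(\vartheta-\tfrac32\mu)$. It also gives $u_1=-x_2/R$, $u_2=-x_1/R$, and $u_\ell=\sqrt p\,\vartheta u_2$. Apart from $u_p=1$, all other entries of $x$ and $u$ vanish. Hence

$$\theta(P)=Rp^{3/2}\vartheta^2(\vartheta-\tfrac32\mu),\qquad\psi_i=3Rp^{3/2}\vartheta(\vartheta-\mu)(\zeta_i-\vartheta)-\tau_i. \tag{4}$$

The values $\vartheta=0$ and $\vartheta=\mu$ give different residuals but the same influence function, $-\tau_i$. ∎

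**Lemma 2.1.** *Let $p\ge4$. The distribution in Example 2.1 belongs to $\mathbf P_n$ if $\sqrt p\|\vartheta\|\le1$ and $Ra^2\|\vartheta\|\le1/2$. The distribution in Example 2.2 belongs to $\mathbf P_n$ if $\vartheta\in\{0,\mu\}$ and $\sqrt p\,\mu\le1/5$. In both cases, $1/2\le\sigma^2(P)\le1$.*

## 3 A Lower Bound for All Tests

A test is any measurable function of the sample with values in $[0,1]$.

**Theorem 3.1.** *Let Assumption 2.1 hold. For all sufficiently large $n$ and every $c\in(0,1]$, there exist $P_0\in\mathbf P_{0,n}$ and a finite set $\mathbf Q\subset\mathbf P_n$ such that:*

*(i) $|\theta(Q)|\ge c^3\rho_n/48$ for every $Q\in\mathbf Q$;*

*(ii) all members of $\{P_0\}\cup\mathbf Q$ give $\operatorname{vec}(Z_i)$ the same covariance matrix and satisfy $1/2\le\sigma^2\le1$;*

*(iii) every test $\phi$ satisfies $\min_{Q\in\mathbf Q}E_Q[\phi]\le E_{P_0}[\phi]+c$.*

If $\kappa_n\to\infty$, then $\sqrt n\rho_n\to\infty$. Taking $c=(\sqrt n\rho_n)^{-1/6}$ gives the following.

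**Corollary 3.1.** *Let Assumption 2.1 hold and $\kappa_n\to\infty$. If $\limsup_n\sup_{P\in\mathbf P_{0,n}}E_P[\phi_n]\le\alpha$, then there exist $Q_n\in\mathbf P_n$ with*

$$\frac{\sqrt n\,|\theta(Q_n)|}{\sigma(Q_n)}\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}E_{Q_n}[\phi_n]\le\alpha.$$

**Remark 3.1.** Assumption 4.4 of Bai et al. (2026) requires an accurate estimator of the covariance matrix, and it also limits the growth of $p$. By part (ii), the lower bound persists when that matrix is revealed to the researcher. Known bounds on $x$ do not help either, because every distribution in the proof has $\|x\|\le2R$. ∎

**Remark 3.2.** The result does not require $A_i$ to have large entries. Replacing $A_i$ by $A_iO$ for an orthogonal $O$ changes neither $\theta$, $u$, $\psi_i$, nor membership in $\mathbf P_n$. Let rows $1,\dots,k$ and $\ell$ of $O$ be normalized indicators of disjoint sets. Give the first $k$ sets size $\lfloor\ell/(2k)\rfloor$ and the last size $\lceil\ell/2\rceil$, taking $k=2$ in Example 2.2. This is possible because the proof uses $k=o(p)$. All entries of $A_iO$ are then bounded by a universal constant. ∎

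## 4 The Tests

### 4.1 The Sample-Splitting Test

We first specialize the test of Bai et al. (2026) to (1). Split the sample into parts of sizes $n_1$ and $n_2$, with means $(\hat A_j,\hat\beta_j)$. Let $\hat M_j:=I-\hat A_j\hat A_j^\dagger$, where $\dagger$ denotes the pseudoinverse. With the convention $0/0=0$, define

$$\hat y:=-\frac{\hat M_1\hat\beta_1}{\|\hat M_1\hat\beta_1\|_1},\qquad\hat\xi_i:=\hat M_2(A_i\hat A_2^\dagger\hat\beta_2-\beta_i)+(\hat A_2^\dagger)'A_i'\hat M_2\hat\beta_2.$$

Let $\hat\sigma$ be the larger of a constant $\underline\sigma$ and the sample standard deviation of $\hat\xi_i'\hat y$ over the second part. The test is

$$\phi_n^{\rm split}:=I\{T_n>z_{1-\alpha}\},\qquad T_n:=-\sqrt{n_2}\,\hat\beta_2'\hat M_2\hat y/\hat\sigma,$$

where $z_{1-\alpha}:=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard normal distribution function.

**Theorem 4.1.** *Let Assumption 2.1 hold, and suppose $n_1/n\to f\in(0,1)$, $0<\alpha<1/2$, and $0<\underline\sigma\le1/2$.*

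*(i) If $\kappa_n\to0$, then $\limsup_n\sup_{P\in\mathbf P_{0,n}}E_P[\phi_n^{\rm split}]\le\alpha$. Moreover, $E_{P_n}[\phi^{\rm split}_n]\to1$ whenever $P_n\in\mathbf P_n$ and $\sqrt n|\theta(P_n)|\to\infty$.*

*(ii) If $\kappa_n\to\kappa\in(0,\infty]$ along a subsequence, then there exist $P_n\in\mathbf P_{0,n}$ such that, along it,*

$$E_{P_n}[\phi_n^{\rm split}]\to\Phi(b_1)\Phi(b_2-z_{1-\alpha})+\Phi(-b_1)\Phi(-b_2-z_{1-\alpha})>\alpha,$$

*where $b_1:=\kappa/\sqrt{2f}$ and $b_2:=\kappa/\sqrt{2(1-f)}$. The limit is one if $\kappa=\infty$. It is unchanged if $\hat\sigma$ is computed from the true covariance matrix of $\operatorname{vec}(Z_i)$.*

On our class, part (i) removes both the logarithm and the separate condition on covariance estimation. Part (ii) shows that the growth condition cannot be weakened further. For example, with $f=1/4$ and $\kappa=1$, a nominal 5% test rejects a true null with limiting probability about 19%.

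### 4.2 Description of a Test for Larger Systems

We begin with an informal motivation. After a first-order correction, the error in estimating $\theta(P)/R$ is a quadratic form whose kernel has nuclear norm of order $p$. Eigendirections with eigenvalues below a threshold $\lambda$ can be debiased at a variance cost of $\lambda p/n^2$. The remaining directions are too noisy to debias. However, an error in one of them inflates the variance of the estimated influence function, which is bounded at the truth. Keeping that variance small limits their contribution to $1/(R^2\lambda)$. We balance the two errors, and allow for estimation of the kernel, by setting

$$\lambda:=\Big(\frac{n^2}{R^4p}\Big)^{1/3}+\frac{p^2\log p}{n}. \tag{5}$$

For $w=(w_1',w_2')'\in\mathbb R^{2\ell}$, define

$$\tilde Z_i:=(A_i,\beta_i/R),\qquad X(w):=\begin{pmatrix}w_1\\1\end{pmatrix}\begin{pmatrix}w_2\\-1\end{pmatrix}',\qquad F_i(w):=\langle\tilde Z_i,X(w)\rangle.$$

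The function $F:=E_P[F_i]$ is quadratic. Its Hessian and unique stationary point are

$$H=\begin{pmatrix}0&B\\B'&0\end{pmatrix},\qquad w^*=(-t'B^{-1},\,x'/R)',$$

and $F_i(w^*)=(\theta(P)+\psi_i)/R$.

Divide the sample into seven blocks of size $N:=\lfloor n/7\rfloor$. A bar with subscript $j$ denotes an average over block $j$.

**Step 1: pilot estimates.** Let $\bar H_j$ be the Hessian of $\bar F_j$. Set $J:=\bar H_1^{-1}$, and let $\hat w$ be the stationary point of $\bar F_2$. If $\bar H_1$ or $\bar H_2$ is singular, set the final estimator to zero. Let $\dot X(h)$ be the derivative of $X$ at $\hat w$ in direction $h$, and define

$$s_i:=\nabla F_i(\hat w),\qquad X_g:=X(\hat w)-\dot X(Jg)\quad\text{for }g\in\mathbb R^{2\ell}.$$

**Step 2: the kernel.** Let $D_1,\dots,D_N$ be the differences between corresponding matrices $\tilde Z_i$ in blocks 3 and 4. Define a linear map $\mathcal D:\mathbb R^{p\times p}\to\mathbb R^N$ and its adjoint by

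$$\mathcal D(\Xi):=N^{-1/2}\big(\langle D_i,\Xi\rangle\big)_{i\le N},\qquad\mathcal D^*(\omega):=N^{-1/2}\sum_{i\le N}\omega_iD_i.$$

Let $W$ be the $N\times2\ell$ matrix with $Wh=\mathcal D(\dot X(h))$ for all $h$, and set

$$K:=WJW',\quad\Lambda:=(K^2+\lambda WJ^2W'+\lambda^2I)^{1/2},\quad\Omega:=\Lambda^{-1}K\Lambda^{-1},\quad G:=J-JW'\Omega WJ. \tag{6}$$

**Step 3: variance reduction.** Let $(\hat g,\hat\Xi)$ be the minimum-norm minimizer, over $\mathbb R^{2\ell}\times\mathbb R^{p\times p}$, of the coercive convex function

$$\mathcal L(g,\Xi):=\frac{\|g\|}{\eta}+\frac{\|\Xi\|_*}{\eta^2}+R\,\|\mathcal D(X_g+\Xi)\|+\frac{\|\mathcal D^*(\Lambda^{-1}WJ(g-\bar s_5))\|}{\eta\sqrt{\log p}}.$$

**Step 4: debiasing.** The estimator is

$$\check\theta_n:=R\Big\{\bar F_6(\hat w)-\hat g'J\bar s_6+\tfrac12\hat g'J\hat g-\tfrac12(\bar s_6-\hat g)'G(\bar s_7-\hat g)\Big\}. \tag{7}$$

### 4.3 Properties of the Test

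Define $\bar\rho_n:=n^{-1/2}+(Rp)^{1/3}n^{-2/3}+R(p/n)^{3/2}\sqrt{\log p}$.

**Theorem 4.2.** *Let Assumption 2.1 hold. For every $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$ and $C_0$, such that*

$$\limsup_{n\to\infty}\sup_{P\in\mathbf P_n}P\{|\check\theta_n-\theta(P)|>C_\alpha\bar\rho_n\}\le\alpha.$$

*Consequently, the test $I\{|\check\theta_n|>C_\alpha\bar\rho_n\}$ has asymptotic size at most $\alpha$ over $\mathbf P_{0,n}$. Its asymptotic power is at least $1-\alpha$, uniformly over $\{P\in\mathbf P_n:|\theta(P)|>2C_\alpha\bar\rho_n\}$.*

**Remark 4.1.** Theorems 3.1 and 4.2 match up to constants when $R^4p^7\log^3p=O(n^5)$. Otherwise they differ by at most a factor $\sqrt{\log p}$, and we do not know whether this factor is needed. The estimator uses $R$, and the critical value also uses $C_0$. The purpose of the construction is to identify the rate, and we have not optimized its constants. ∎

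## Appendix A: Proofs of Main Results

Stochastic orders are uniform over $\mathbf P_n$. In Section A.4, the constants $C$ and those implicit in $O_P$ depend only on $C_0$ and the probability level.

### A.1 Proof of Lemma 2.1

A centered draw from $\nu_m$ has absolute value at most $3/2$ and variance $1/2$. In both examples, therefore, $\|\Psi_i\|_F^2\le9p$ and $E\|\Psi_i\|_F^2\le2p$. This gives condition (a).

For condition (b), both examples have $\|\beta\|\le2R$. In Example 2.1, $a\|\vartheta\|\le a\|\vartheta\|_1\le\sqrt p\|\vartheta\|\le1$, so $\|B^{-1}\|\le2$ and $\|u\|_1\le3$. In Example 2.2, $\|B-I\|\le\frac52\sqrt p\,\mu\le\frac12$, so $\|B^{-1}\|\le2$. Each of $|u_1|,|u_2|,|u_\ell|$ is at most $1/5$, so $\|u\|_1\le3$.

For condition (c), equations (3) and (4) write $\psi_i$ as a linear combination of independent centered draws. The squared coefficients sum to a number in $[1,2]$, so $\sigma^2\in[1/2,1]$. Each centered draw has fourth moment at most $9/8$. Hence $E[\psi_i^4]\le3+4\cdot\frac98<2^4$, which gives (c). ∎

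### A.2 Proof of Theorem 3.1

The likelihood ratio of $\nu_m$ to $\nu_0$ is $L_m(\zeta)=1+2m\zeta+2m^2(2\zeta^2-1)$. Direct calculation gives

$$E_{\nu_0}[L_mL_{\tilde m}]=1+2m\tilde m+4m^2\tilde m^2. \tag{8}$$

Set $\mu:=c/(2\sqrt n)$. Let $\chi^2$ be the chi-squared divergence of the uniform mixture of $\{Q^n:Q\in\mathbf Q\}$ from $P_0^n$. We distinguish three cases, according to which term of (2) is largest. In each case we show that $1+\chi^2\le e^{3c^2/4}$ and that $|\theta(Q)|$ is at least $c^3/16$ times that term.

*Case 1: the first term is largest.* Use Example 2.1 with $k=1$ and $\vartheta=0$. Let $\tau=0$ under $P_0$ and $\tau=\mu$ under the single alternative $Q$. Then $|\theta(Q)|=c/(2\sqrt n)$, and (8) gives

$$1+\chi^2=(1+2\mu^2+4\mu^4)^n\le e^{3n\mu^2}=e^{3c^2/4}.$$

*Case 2: the second term is largest.* Then $1\le\kappa_n^{4/3}\le n/p$. Since $R\le\sqrt p$, we also have $\kappa_n^{4/3}\le p^2n^{-2/3}$. Therefore

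$$\kappa_n^{4/3}\le(n/p)^{2/5}(p^2n^{-2/3})^{3/5}=p^{4/5}.$$

Thus $k:=\lceil\kappa_n^{4/3}\rceil$ satisfies $k\le2\kappa_n^{4/3}<\ell$ for large $n$.

Use Example 2.1 with this $k$ and $\tau=0$. Let $\vartheta=0$ under $P_0$, and let $\mathbf Q$ consist of the $2^k$ distributions with $\vartheta_j=\pm\mu k^{-1/4}$ for $j\le k$. These have $\|\vartheta\|=\mu k^{1/4}$, so

$$\sqrt p\|\vartheta\|=\tfrac c2\eta k^{1/4}\le\sqrt\eta,\qquad Ra^2\|\vartheta\|=\tfrac c2\kappa_nk^{-3/4}\le\tfrac12.$$

Lemma 2.1 therefore applies for large $n$. By (3),

$$\theta(Q)=\frac{c^2\kappa_n}{4\sqrt{nk}}\ge\frac{c^2}{4\sqrt2}\cdot\frac{\kappa_n^{1/3}}{\sqrt n}.$$

Put $b:=\mu^2/\sqrt k$. Averaging (8) over two independent sign vectors gives

$$1+\chi^2=\Big\{\tfrac12(1+2b+4b^2)^n+\tfrac12(1-2b+4b^2)^n\Big\}^k\le\big\{e^{4nb^2}\cosh(2nb)\big\}^k\le e^{6n^2b^2k}=e^{3c^4/8}.$$

*Case 3: the third term is largest.* Use Example 2.2, with $\vartheta=0$ under $P_0$ and $\vartheta=\mu$ under $Q$. Lemma 2.1 applies for large $n$ because $\sqrt p\,\mu\le\eta\to0$. By (4), $|\theta(Q)|=c^3R\eta^3/16$. The divergence is the same as in Case 1.

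Part (i) follows because the largest term is at least $\rho_n/3$. Within each case, $Z_i$ is a fixed affine function of independent variables with variance $1/2$. Together with Lemma 2.1, this gives (ii). Finally, the total variation distance between $P_0^n$ and the mixture is at most $\frac12(e^{3c^2/4}-1)^{1/2}\le c$. The average of $E_Q[\phi]$ over $\mathbf Q$ is thus at most $E_{P_0}[\phi]+c$, which gives (iii). ∎

### A.3 Proof of Theorem 4.1

By Lemma B.2, with probability tending to one, $\hat B_j$ is invertible and $\|\hat A_j^\dagger\|\le\|\hat B_j^{-1}\|\le2C_0$. Let $\hat x_j,\hat u_j,\hat\theta_j$ be the plug-in estimators. Then

$$\hat M_j=\frac{\hat u_j\hat u_j'}{\|\hat u_j\|^2},\qquad\hat\beta_j=\hat A_j\hat x_j-\hat\theta_je_p,\qquad\hat y=\operatorname{sgn}(\hat\theta_1)\frac{\hat u_1}{\|\hat u_1\|_1}.$$

Define $\hat c:=\hat u_2'\hat y/\|\hat u_2\|^2\in[-1,1]$ and $\hat\psi_i:=\hat u_2'(A_i\hat x_2-\beta_i)$. Substitution gives

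$$\hat\xi_i'\hat y=\hat c\,\hat\psi_i-\hat\theta_2\,\hat u_2'A_i\hat A_2^\dagger\big(\hat ce_p+\hat y/\|\hat u_2\|^2\big).$$

We have $\hat x_j-x=\hat B_j^{-1}(\hat\gamma_j-\hat B_jx)$. The last entry of $\hat u_j-u$ is zero, and the other entries form the vector $-(\hat B_j')^{-1}(\hat A_j-A)'u$. Since $\|x\|\le C_0^2R$, Lemma B.2 yields

$$\|\hat u_j-u\|=O_P(\eta),\qquad\|\hat x_j-x\|=O_P(R\eta). \tag{9}$$

Write $\operatorname{sd}$ for the sample standard deviation over the second part. By Lemma B.2,

$$\sup_{\|h_1\|=\|h_2\|=1}\operatorname{sd}(h_1'Z_ih_2)=O_P(\sqrt p). \tag{10}$$

Consequently,

$$T_n=\frac{\hat c\sqrt{n_2}\,\hat\theta_2}{\hat\sigma},\qquad\hat\sigma=\big\{\underline\sigma\vee|\hat c|\operatorname{sd}(\hat\psi_i)\big\}+O_P(\sqrt p\,|\hat\theta_2|). \tag{11}$$

*Part (i).* Let $\bar\psi_j$ and $\bar\Psi_j$ denote averages over part $j$. Since $\hat u_j'\hat A_j=0$ and $Ax-\beta=\theta e_p$,

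$$\hat\theta_j=\hat u_j'(\hat A_jx-\hat\beta_j)=\theta+\bar\psi_j+(\hat u_j-u)'\bar\Psi_j\begin{pmatrix}x\\-1\end{pmatrix}=\theta+\bar\psi_j+O_P(\kappa_n/\sqrt n).$$

By (9) and (10), $\operatorname{sd}(\hat\psi_i-\psi_i)=O_P(\sqrt p\,R\eta)=O_P(\kappa_n)$. The bounded third moment gives $\operatorname{sd}(\psi_i)=\sigma+o_P(1)$. Hence $\operatorname{sd}(\hat\psi_i)=\sigma+o_P(1)$.

Under the null, $\sqrt p\,|\hat\theta_2|=O_P(\eta)$. Also $\hat c=c_1+o_P(1)$, where $c_1:=u'\hat y/\|u\|^2$ depends only on the first part. By (11),

$$T_n=\frac{c_1\sqrt{n_2}\,\bar\psi_2}{\underline\sigma\vee|c_1|\sigma}+o_P(1).$$

Given the first part, the leading term is a normalized sum of i.i.d. centered variables. They have variance at most one and uniformly bounded third moments. By Lyapunov's theorem, every subsequential limit of such sums is $N(0,v_0)$ for some $v_0\in[0,1]$. The size bound follows because $z_{1-\alpha}>0$.

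Now let $\sqrt n|\theta|\to\infty$. Then $\hat\theta_j/\theta\to1$ in probability for $j=1,2$. By (9),

$$\|\hat u_1\|_1\le C_0+O_P(\sqrt p\,\eta)=C_0+o_P(1),\qquad\hat u_2'\hat u_1/\|\hat u_2\|^2=1+o_P(1).$$

Thus $\hat c\,\hat\theta_2\ge|\theta|/(2C_0)$ with probability tending to one. Since $\hat\sigma=O_P(1+\sqrt p|\theta|)=o_P(\sqrt n|\theta|)$, we conclude that $T_n\to\infty$ in probability.

*Part (ii).* Use Example 2.1 with $\vartheta=0$, $\tau=0$, and $k=\lfloor\min\{\sqrt p,\sqrt{n/p}\}\rfloor$. This distribution belongs to $\mathbf P_{0,n}$. Moreover, $k\to\infty$ and $k^2\le pk=o(n)$.

The coordinates of $\zeta_i$ are independent, so Chebyshev's inequality gives $n_j\|\bar\zeta_j\|^2/k\to1/2$ in probability. The algebra behind (3), applied to sample means, yields

$$\sqrt{n_j}\,\hat\theta_j=\frac{Rp}{2\sqrt{n_j}}\{1+o_P(1)\}-\sqrt{n_j}\,\bar\tau_j,\qquad\|\hat u_j-e_p\|_1=O_P(\sqrt{pk/n})=o_P(1).$$

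In particular, $\hat\theta_1\ne0$ with probability tending to one, and $\hat c=\operatorname{sgn}(\hat\theta_1)+o_P(1)$.

Up to an additive constant, $\hat\psi_i=2Ra^2\bar\zeta_2'\zeta_i-\tau_i$. The sample second-moment matrix of $\zeta_i$ is within $O_P(k/\sqrt n)=o_P(1)$ of its mean in Frobenius norm. Hence

$$\operatorname{sd}(2Ra^2\bar\zeta_2'\zeta_i)=O_P(Ra^2\|\bar\zeta_2\|)=O_P(\kappa_n/\sqrt k).$$

Since $\kappa_n$ is bounded away from zero, we also have $\sqrt p\,|\hat\theta_2|=O_P(\eta\kappa_n)$. Equation (11) now gives $\hat\sigma=2^{-1/2}+o_P(\kappa_n)$. Using the true covariance matrix replaces $\operatorname{sd}$ by the population standard deviation with the estimates held fixed, and the same bounds apply.

If $\kappa=\infty$, then $T_n\to\infty$ in probability. Otherwise, $T_n$ converges in distribution to $\operatorname{sgn}(\mathbb Z_1+b_1)(\mathbb Z_2+b_2)$, where $\mathbb Z_1,\mathbb Z_2$ are independent standard normals. This gives the stated limit. Because $b_1,b_2>0$, that limit is at least

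$$\tfrac12P\{|\mathbb Z_2+b_2|>z_{1-\alpha}\}>\tfrac12P\{|\mathbb Z_2|>z_{1-\alpha}\}=\alpha.\qquad∎$$

### A.4 Proof of Theorem 4.2

Since $R\ge1$, the centered matrices $\tilde\Psi_i:=\tilde Z_i-E[\tilde Z_i]$ also satisfy Assumption 2.1(a). The vector $\nabla F_i(w)-\nabla F(w)$ stacks the first $\ell$ entries of $\tilde\Psi_i(w_2',-1)'$ and of $\tilde\Psi_i'(w_1',1)'$. Hence, for deterministic $w$ with $\|w\|\le C$,

$$\|\nabla F_i(w)-\nabla F(w)\|\le Cp,\qquad E\|\nabla F_i(w)-\nabla F(w)\|^2\le Cp. \tag{12}$$

This applies at $w^*$, because $\|w^*\|\le C_0+C_0^2$. For $i$ outside the first two blocks, let $s$ and $\Sigma$ be the mean and covariance matrix of $s_i$ given $\hat w$. Thus $s=\nabla F(\hat w)=H(\hat w-w^*)$.

*Step 1: the pilot estimates.* By Lemma B.2, $\|\bar H_j-H\|=o_P(1)$. By (12), $\|\nabla\bar F_2(w^*)\|=O_P(\eta)$. The identities

$$\hat w-w^*=-\bar H_2^{-1}\nabla\bar F_2(w^*),\qquad s=-\nabla\bar F_2(w^*)+(H-\bar H_2)(\hat w-w^*)$$

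then give $\|\hat w-w^*\|+\|s\|=O_P(\eta)$. We may therefore work on the event $\|J\|\vee\|\hat w\|\le C$, which depends only on blocks 1 and 2.

Because $\bar H_1$ is independent of $\hat w$, Lemma B.2 gives

$$\|Js-(\hat w-w^*)\|=\|J(H-\bar H_1)(\hat w-w^*)\|=O_P(\eta^2).$$

Since $F$ is quadratic, it follows that

$$\theta/R=F(\hat w)-\tfrac12s'(\hat w-w^*)=F(\hat w)-\tfrac12s'Js+O_P(\eta^3). \tag{13}$$

Next, $\|\dot X(h)\|_*\le C\|h\|$ and $\|X(\hat w+h)-X(\hat w)-\dot X(h)\|_*\le\|h\|^2$. Thus $\Xi^*:=X(w^*)-X_s$ satisfies

$$\|\Xi^*\|_*\le C\|Js-(\hat w-w^*)\|+\|\hat w-w^*\|^2=O_P(\eta^2). \tag{14}$$

*Step 2: blocks 3 and 4.* By Lemma B.2 applied to $D_i/2$,

$$v:=\Big\|\frac1N\sum_iD_iD_i'\Big\|\vee\Big\|\frac1N\sum_iD_i'D_i\Big\|=O_P(p).$$

For unit vectors $h_1,h_2$, we have $\|\mathcal D(h_1h_2')\|^2\le N^{-1}\sum_i\|D_ih_2\|^2\le v$. The singular value decomposition and duality then give

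$$\|\mathcal D(\Xi)\|\le\sqrt v\,\|\Xi\|_*,\qquad\|\mathcal D^*(\omega)\|\le\sqrt v\,\|\omega\|. \tag{15}$$

The same argument shows that, for fixed $\Xi$, the standard deviation of $\langle\tilde Z_i,\Xi\rangle$ is at most $\sqrt{C_0p}\,\|\Xi\|_*$.

Given $\hat w$, the rows of $\sqrt N\,W$ are i.i.d. differences of two copies of $s_i$. Combine (12), Markov's inequality, Lemma B.3, and $\lambda\ge p^2\log p/n$. For a constant $C_1\ge1$, with probability tending to one,

$$\operatorname{tr}\Sigma\le Cp,\qquad\Sigma\preceq W'W+C_1\lambda I, \tag{16}$$

and $\|W\|_F^2=O_P(p)$. We work on the event (16), on which Lemma B.4 applies.

*Step 3: $\mathcal L(s,\Xi^*)=O_P(1)$.* The first two terms of $\mathcal L$ are $O_P(1)$ by Step 1. For the third, $X_s+\Xi^*=X(w^*)$ and

$$R^2E\|\mathcal D(X(w^*))\|^2=2\sigma^2\le2C_0^2.$$

For the fourth, condition on blocks 1–4 and set $\omega_i:=\Lambda^{-1}WJ(s_i-s)\in\mathbb R^N$ for $i$ in block 5. These vectors are i.i.d. and centered. By (12) and Lemma B.4(a),

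$$\|\omega_i\|\le Cp/\sqrt\lambda\le C\sqrt{n/\log p},\qquad E[\omega_i\omega_i']\preceq C_1I.$$

By (15), $\|\mathcal D^*(\omega_i)\|\le C\sqrt{vn/\log p}$. For a unit vector $h$,

$$E\|\mathcal D^*(\omega_i)h\|^2=\sum_{m\le p}E\big[\{\omega_i'\mathcal D(e_mh')\}^2\big]\le C_1\sum_{m\le p}\|\mathcal D(e_mh')\|^2=\frac{C_1}N\sum_{j\le N}\|D_jh\|^2\le C_1v.$$

The same bound holds for the transpose. By Lemma B.1, the average of the matrices $\mathcal D^*(\omega_i)$ has norm $O_P(\sqrt{v\log p/n})=O_P(\eta\sqrt{\log p})$, as required.

*Step 4: the directions that are not debiased.* Step 3 implies $\mathcal L(\hat g,\hat\Xi)=O_P(1)$. Define

$$\delta:=s-\hat g,\qquad r:=WJ\delta,\qquad\varepsilon:=\mathcal D(X_{\hat g}+\hat\Xi)-\mathcal D(X_s+\Xi^*).$$

The triangle inequality, applied to each term of $\mathcal L$, gives

$$\|\delta\|=O_P(\eta),\quad\|\Xi^*-\hat\Xi\|_*=O_P(\eta^2),\quad\|\varepsilon\|=O_P(1/R),\quad\|\mathcal D^*(\Lambda^{-1}r)\|=O_P(\eta\sqrt{\log p}).$$

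Since $X_{\hat g}-X_s=\dot X(J\delta)$, we have $r=\varepsilon+\mathcal D(\Xi^*-\hat\Xi)$. By (15),

$$\|r\|=O_P(1/R+\sqrt p\,\eta^2). \tag{17}$$

Let $q:=r'\Lambda^{-1}r$, so that $\|\Lambda^{-1}r\|^2\le q/\lambda$. The same decomposition of $r$ gives

$$q=\varepsilon'\Lambda^{-1}r+\big\langle\mathcal D^*(\Lambda^{-1}r),\,\Xi^*-\hat\Xi\big\rangle\le\frac q2+\frac{\|\varepsilon\|^2}{2\lambda}+O_P(\eta^3\sqrt{\log p}).$$

By Lemma B.4(a), we conclude that

$$|r'\Omega r|\le q=O_P\Big(\frac1{R^2\lambda}+\eta^3\sqrt{\log p}\Big). \tag{18}$$

*Step 5: bias and variance.* Condition on blocks 1–5. Since $\delta'(J-G)\delta=r'\Omega r$, the conditional mean of $\check\theta_n/R$ is

$$F(\hat w)-\hat g'Js+\tfrac12\hat g'J\hat g-\tfrac12\delta'G\delta=F(\hat w)-\tfrac12s'Js+\tfrac12r'\Omega r.$$

By (13), this differs from $\theta/R$ by a term of the order in (18).

The first two terms inside the braces in (7) together equal the block-6 average of $\langle\tilde Z_i,X_{\hat g}\rangle$. Since $X_{\hat g}=X(w^*)-\Xi^*+\dot X(J\delta)$, the conditional standard deviation of this average is at most

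$$N^{-1/2}\big\{\sigma/R+\sqrt{C_0p}\,\|\Xi^*\|_*+\|\Sigma^{1/2}J\delta\|\big\}.$$

The conditional variance of $(\bar s_6-\hat g)'G(\bar s_7-\hat g)$ is

$$2N^{-1}\|\Sigma^{1/2}G\delta\|^2+N^{-2}\|\Sigma^{1/2}G\Sigma^{1/2}\|_F^2.$$

By (14), (16), (17), and Lemma B.4(b)–(c), the conditional standard deviation of $\check\theta_n/R$ is

$$O_P\Big(\frac1{R\sqrt n}+\eta^3+\frac{\sqrt{\lambda p}}n\Big).$$

Chebyshev's inequality now yields

$$\check\theta_n-\theta=O_P\Big(\frac1{\sqrt n}+\frac1{R\lambda}+\frac{R\sqrt{\lambda p}}n+R\eta^3\sqrt{\log p}\Big).$$

By (5), $1/(R\lambda)\le(Rp)^{1/3}n^{-2/3}$ and $R\sqrt{\lambda p}/n\le(Rp)^{1/3}n^{-2/3}+R\eta^3\sqrt{\log p}$. The error is therefore $O_P(\bar\rho_n)$. The statements about the test follow from the triangle inequality. ∎

## Appendix B: Auxiliary Lemmas

**Lemma B.1** (Tropp, 2012, Theorem 1.6). *Let $Y_1,\dots,Y_m$ be i.i.d. centered $d_1\times d_2$ matrices with $\|Y_i\|\le L$ and $\|E[Y_iY_i']\|\vee\|E[Y_i'Y_i]\|\le V$. For every $y>0$, their average satisfies*

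$$P\{\|\bar Y\|\ge y\}\le(d_1+d_2)\exp\Big(-\frac{my^2}{2V+2Ly/3}\Big).$$

*In particular, if $d_1,d_2\le2p$, then $\|\bar Y\|=O_P(\sqrt{V\log p/m}+L\log p/m)$.*

**Lemma B.2.** *Let $\Psi_1,\dots,\Psi_m$ be i.i.d. centered $p\times p$ matrices satisfying Assumption 2.1(a), with $m\asymp n$ and $p\log p=o(n)$. Then $\|\bar\Psi\|=o_P(1)$ and*

$$\Big\|\frac1m\sum_i\Psi_i\Psi_i'\Big\|\vee\Big\|\frac1m\sum_i\Psi_i'\Psi_i\Big\|=O_P(p).$$

*Moreover, $E\|\bar\Psi h\|^2\vee E\|\bar\Psi'h\|^2\le C_0p\|h\|^2/m$ for every deterministic $h$.*

*Proof.* The first claim is Lemma B.1 with $L=V=C_0p$. For the second, apply Lemma B.1 to the centered versions of $\Psi_i\Psi_i'$ and $\Psi_i'\Psi_i$, with $L=C_0^2p^2$ and $V=C_0^3p^3$. The deviation from the mean is $O_P(p\sqrt{p\log p/n})=o_P(p)$. The last claim follows from $E\|\bar\Psi h\|^2=h'E[\Psi_i'\Psi_i]h/m$ and its transposed version. ∎

**Lemma B.3.** *Let $W_1,\dots,W_N\in\mathbb R^{2\ell}$ be i.i.d. with $E[W_iW_i']=2\Sigma$ and $\|W_i\|\le Cp$, where $N=\lfloor n/7\rfloor$ and $p\to\infty$. There is a constant $C_1$, depending only on $C$, such that with probability tending to one,*

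$$\Sigma\preceq\frac1N\sum_iW_iW_i'+C_1\frac{p^2\log p}{n}I.$$

*Proof.* Set $\lambda_1:=2C_1p^2\log p/n$, $T:=(2\Sigma+\lambda_1I)^{-1/2}$, and $Y_i:=TW_iW_i'T$. Then $0\preceq Y_i\preceq LI$ for $L:=C^2p^2/\lambda_1$. Also $E[Y_i]\preceq I$, so $E[Y_i^2]\preceq LI$. By Lemma B.1,

$$P\{\|\bar Y-E[Y_i]\|\ge1/2\}\le4p\,e^{-N/(10L)},$$

which vanishes when $C_1$ is large. On the complementary event,

$$\frac1N\sum_iW_iW_i'\succeq2\Sigma-\tfrac12(2\Sigma+\lambda_1I)=\Sigma-\tfrac12\lambda_1I.\qquad∎$$

**Lemma B.4.** *Let $J$ be symmetric, let $\lambda>0$, and define $K,\Lambda,\Omega,G$ by (6). Suppose $0\preceq\Sigma\preceq W'W+C_1\lambda I$ with $C_1\ge1$. Then, for a constant $C$ depending only on $C_1$:*

*(a) $\|\Lambda^{-1}WJ\|\le\lambda^{-1/2}$, $\ \Lambda^{-1}WJ\Sigma JW'\Lambda^{-1}\preceq C_1I$, and $\pm\Omega\preceq\Lambda^{-1}\preceq\lambda^{-1}I$;*

*(b) $\|\Sigma^{1/2}Jh\|+\|\Sigma^{1/2}Gh\|\le C(\|WJh\|+\sqrt\lambda\|Jh\|)$ for every $h$;*

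*(c) $\|\Sigma^{1/2}G\Sigma^{1/2}\|_F^2\le C\lambda(1+\|J\|)^2(\|W\|_F^2+\operatorname{tr}\Sigma)$.*

*Proof.* The matrix $\Lambda^2$ dominates each of $K^2$, $\lambda WJ^2W'$, and $\lambda^2I$. Hence $\|\Lambda^{-1}K\|\le1$, $\|\Lambda^{-1}WJ\|\le\lambda^{-1/2}$, and $\Lambda\succeq\lambda I$. Operator monotonicity of the square root gives $\pm K\preceq(K^2)^{1/2}\preceq\Lambda$, so $\pm\Omega\preceq\Lambda^{-1}$. In addition,

$$WJ\Sigma JW'\preceq K^2+C_1\lambda WJ^2W'\preceq C_1\Lambda^2.$$

This proves (a).

For (b), the hypothesis on $\Sigma$ implies that, for every conformable matrix $Y$,

$$\|\Sigma^{1/2}Y\|_F^2\le\|WY\|_F^2+C_1\lambda\|Y\|_F^2. \tag{19}$$

We have $J-G=(JW'\Lambda^{-1})(K\Lambda^{-1})WJ$ and $W(J-G)=(K\Lambda^{-1})^2WJ$. Together with (19) and the bounds above, these identities give

$$\|WGh\|\le2\|WJh\|,\qquad\|\Sigma^{1/2}(J-G)h\|^2\le(1+C_1)\|WJh\|^2. \tag{20}$$

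Part (b) follows from (20) and from (19) with $Y=Jh$.

For (c), we first bound $WGW'=K-K\Omega K$. Let $\Lambda_0:=(K^2+\lambda^2I)^{1/2}$ and $\Delta:=\Lambda-\Lambda_0$. Operator monotonicity gives $\Delta\succeq0$, so

$$\|\Delta\|_F^2\le\operatorname{tr}(\Delta^2)+2\operatorname{tr}(\Delta\Lambda_0)=\operatorname{tr}(\Lambda^2-\Lambda_0^2)=\lambda\|WJ\|_F^2.$$

The matrix $U:=K\Lambda_0^{-1}K-K\Lambda^{-1}K$ equals $(K\Lambda^{-1})\Delta(\Lambda_0^{-1}K)$, so $\|U\|_F\le\|\Delta\|_F$. Moreover,

$$K-K\Omega K=\lambda^2K\Lambda_0^{-2}+U\Lambda_0^{-1}K+K\Lambda^{-1}U.$$

Each eigenvalue $\varkappa$ of $K$ gives an eigenvalue of $\lambda^2K\Lambda_0^{-2}$ of magnitude at most $\min\{|\varkappa|,\lambda\}$. Since $\|K\|_*\le\|J\|\|W\|_F^2$, we obtain

$$\|WGW'\|_F\le\sqrt{\lambda\|K\|_*}+2\sqrt\lambda\,\|WJ\|_F\le3\sqrt\lambda\,(1+\|J\|)\|W\|_F.$$

Now apply (19) with $Y=G\Sigma^{1/2}$, and then with $Y=GW'$:

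$$\|\Sigma^{1/2}G\Sigma^{1/2}\|_F^2\le\|WGW'\|_F^2+C_1\lambda\|WG\|_F^2+C_1\lambda\|\Sigma^{1/2}G\|_F^2.$$

Summing the squared bounds in (20) over an orthonormal basis gives

$$\|WG\|_F\le2\|WJ\|_F,\qquad\|\Sigma^{1/2}G\|_F\le\|J\|\sqrt{\operatorname{tr}\Sigma}+\sqrt{1+C_1}\,\|WJ\|_F.$$

Part (c) follows from the last three displays. ∎
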